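# Iterated Moving Least-Squares Projection and Geometric Flows of Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Manifold Moving Least-Squares (MMLS) projection of Sober and Levin moves each point of a noisy cloud onto a local polynomial fit. We determine what happens when the projection is applied repeatedly to its own output. For samples of a closed smooth manifold of any dimension and codimension, and for every odd degree $m$, the cloud follows a geometric flow of order $m+1$. This holds on any compact time interval on which the flow has a smooth embedded solution.

The weight function must satisfy a stability condition. We verify it for all smooth, compactly supported, non-increasing weights when $m=1$ or $3$, and for sufficiently narrow truncated Gaussians in every odd degree. For $N$ independent samples from a positive Lipschitz density and a bandwidth $\varepsilon\to0$, it suffices that the number of neighbors grows faster than $\log^3N$. The noise may be adversarial, of size $o(\varepsilon/\log N)$. Adding an explicit curvature term to the cubic projection gives meshless schemes for Willmore flow and surface diffusion that converge under the same conditions.

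**Keywords:** Moving least-squares, Manifold denoising, Point clouds, Geometric flows, Willmore flow

## 1 Introduction

A cloud of noisy points near a manifold is seldom smoothed only once. When one pass of a local filter leaves visible noise, a common remedy is to run the filter again on the result. One would like to know whether the noise then dies out or builds up, and what becomes of the underlying shape.

The moving least-squares (MLS) projection was introduced for surfaces by Levin [16, 17] and extended to submanifolds of $\mathbb R^n$ by Sober and Levin [20]. It fits a local plane, and then a polynomial of degree $m$ over that plane. With clean samples and bandwidth $\varepsilon$, one pass has error $O(\varepsilon^{m+1})$. Noisy and random samples are studied in [1, 21]. In these works the data stay fixed.

Three difficulties arise once the data are replaced by their projections.

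- For $m\ge2$ the filter has negative coefficients. Applying a one-pass bound $k$ times therefore loses a factor exponential in $k$, whereas the shape changes only after about $\varepsilon^{-m-1}$ passes.
- The filter is nonlinear, and its coefficients vary irregularly from sample to sample.
- The samples move, so the sampling assumptions have to be proved anew at every pass.

For functions on a uniform grid, repeated smoothing is a classical subject; see Schoenberg [19], Greville [10] and Thomée [22]. For point clouds, the closest work is that of Digne, Morel and their coauthors [7, 8]. They expanded a single local regression step on a smooth surface in $\mathbb R^3$, and found mean curvature motion for planar fits and higher-order operators for polynomial fits. These are consistency results. Mean curvature motion of point clouds is also studied in [3, 4, 12].

For flows of higher order there is no comparison principle, and less is known. Consistent kernel schemes appear in [9, 11]. Convergence has been proved for finite elements on a mesh, for example for elastic curves [5], for mean curvature flow [2, 14], and for Willmore flow of surfaces in $\mathbb R^3$ [15]. We know of no convergence proof for iterated MLS projection, or for any point cloud scheme for a geometric flow of order above two.

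In this work we give such a proof for every odd degree. Let $\eta$ be the discrepancy of the sample at scale $\varepsilon$, let $\sigma$ bound the noise, and put $\gamma=\eta+\varepsilon+\sigma/\varepsilon$. Assume that the weight is stable and that $\gamma\log(1/\varepsilon)$ is small. Theorem 4.6 shows that after $k$ passes the cloud lies within
$$C(\sigma+\gamma t),\qquad t=c_\theta k\varepsilon^{m+1},$$
of the manifold $\mathcal M_t$ obtained from an explicit flow of order $m+1$, provided this flow stays smooth and embedded. Each sample follows its own trajectory of the flow. The roughness of the cloud decays like $\sigma/k$, down to the level $\gamma\varepsilon^{m+1}$.

For random samples the hypothesis asks for about $\log^3N$ neighbors per point, and about $\log N$ are needed for the projection to be defined at all. We do not treat even degrees, or the behavior after a singularity.

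The proof carries along a smooth comparison manifold, which absorbs the residuals of the cloud at each pass. Its derivatives of order $m+1$ can be bounded only with a logarithmic loss. If this loss entered the estimate for the motion of the samples, Gronwall's inequality would turn it into a negative power of $\varepsilon$. The main observation is that a locally affine distortion does not harm a least-squares fit. Only the non-affine part matters, and that part can be bounded without the logarithm. We also use two familiar devices from parabolic theory: a tangential reparametrization in the spirit of DeTurck [6], and time-weighted bounds for rough initial data, as in Koch and Lamm [13].

Section 2 reviews the MLS kernel and the MMLS projection. Section 3 defines the iteration and its limit flow. Section 4 contains the analysis, and Section 5 gives examples, including Willmore flow. Appendix A verifies the stability condition.

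## 2 Preliminaries

Throughout, $1\le d<n$, the degree $m$ is odd, and $s=m+1$. We write $\Pi_T$ for the orthogonal projection onto the direction space of a plane $T$, and $\Pi_T^\perp=I-\Pi_T$.

### 2.1 The MLS kernel

A *weight* is a function $\theta(t)$ that is $C^\infty$ in $t^2$, non-increasing for $t\ge0$, positive on $[0,1)$ and zero on $[1,\infty)$. We normalize it by $\int_{\mathbb R^d}\theta(|z|)\,dz=1$.

There is a unique polynomial $Q$ of degree at most $m$ such that $K(z)=\theta(|z|)Q(z)$ satisfies
$$\int_{\mathbb R^d}K(z)\pi(z)\,dz=\pi(0)\qquad\text{for all polynomials $\pi$ of degree at most } m. \tag{2.1}$$
Thus $\int Kg$ is the value at $0$ of the weighted least-squares fit to $g$. By uniqueness $K$ is radial, so we may also evaluate it at vectors of $\mathbb R^n$. Its Fourier transform satisfies
$$\widehat K(\xi)=1-c_\theta|\xi|^s+O(|\xi|^{s+2}).$$

The constant $c_\theta$ is positive. Indeed, $\int K|z|^s=-\pi_{s/2}(0)$, where $\pi_{s/2}$ is the monic orthogonal polynomial of degree $s/2$ in the variable $|z|^2$. Its zeros are positive, so this moment has sign $(-1)^{s/2+1}$.

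Put $\tau=c_\theta\varepsilon^s$. Taylor's formula gives
$$\begin{aligned}\int K(z)g(\varepsilon z)\,dz-g(0)&=O(\varepsilon^s\|D^sg\|_\infty),\\ \int K(z)g(\varepsilon z)\,dz-g(0)&=-\tau(-\Delta)^{s/2}g(0)+O(\varepsilon^{s+1}\|D^{s+1}g\|_\infty),\end{aligned}\tag{2.2}$$
with norms taken over the ball of radius $\varepsilon$.

**Definition 1.** The weight is *stable* in degree $m$ if $|\widehat K(\xi)|<1$ for all $\xi\ne0$.

This is the classical stability condition for smoothing formulas [10, 19]. For a function on $\mathbb R^d$, each pass multiplies the frequency $\xi$ by $\widehat K(\varepsilon\xi)$.

**Proposition 2.1.** *The following hold in every dimension $d$.*

1. *Every weight is stable in degrees $1$ and $3$.*
2. *For every odd $m$ and every weight $\theta_0$, the normalized weight $e^{-R^2t^2/2}\theta_0(t)$ is stable in degree $m$ when $R$ is large enough.*

The proof is in Appendix A. We use stability only through the following standard estimate for convolution powers (compare [22]).

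**Lemma 2.2.** *If $\theta$ is stable, then for $k\ge1$ and $a\ge0$,*
$$\int|D^aK^{*k}(z)|\,(1+k^{-1/s}|z|)\,dz\le C_ak^{-a/s}.$$

*Proof.* It suffices to show that the functions $\widehat K(k^{-1/s}\xi)^k$ form a bounded set in the Schwartz class. Put $\omega=k^{-1/s}\xi$. A derivative of fixed order is bounded by a bounded number of terms
$$|\widehat K(\omega)|^{k-r}\prod_{i=1}^rk^{1-a_i/s}|D^{a_i}\widehat K(\omega)|,\qquad a_i\ge1,\quad r\le k,$$
with $r$ bounded.

For $|\omega|\le1$ we have $|\widehat K(\omega)|\le e^{-c|\omega|^s}$ and $|D^{a_i}\widehat K(\omega)|\le C|\omega|^{(s-a_i)_+}$. The term is then at most $C(1+|\xi|)^Ce^{-c|\xi|^s}$.

For $|\omega|\ge1$ we have $|\widehat K(\omega)|\le e^{-c}$, and $\widehat K$ is a Schwartz function. For every $M$, the term is then at most $C_Mk^Ce^{-ck}|\omega|^{-M}\le C'_M|\xi|^{-M}$. ∎

### 2.2 The MMLS projection

Let $R=\{r_j\}_{j=1}^N\subset\mathbb R^n$ be a cloud with masses $\mu_j>0$. Equal masses give the method of [20]. A point $r\in R$ is projected in two steps.

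**Step 1 – The local coordinates.** Choose an affine $d$-plane $H$ and a point $q\in H$ minimizing
$$J(q,H)=\sum_j\mu_j\operatorname{dist}(r_j,H)^2\,\theta(|r_j-q|/\varepsilon)$$
subject to $r-q\perp H$ and $|q-r|\le\varepsilon/2$.

**Step 2 – The polynomial fit.** Find the $\mathbb R^n$-valued polynomial $g$ of degree at most $m$, on the direction space of $H$, that minimizes
$$\sum_j\mu_j\,|g(\Pi_H(r_j-q))-r_j|^2\,\theta(|r_j-q|/\varepsilon).$$
Set $P_m(r)=g(0)$.

The fit reproduces affine functions. Hence $P_m(r)-r$ and the values of $D^2g(0)$ are orthogonal to $H$.

**Remark 2.3.** The constraint $|q-r|\le\varepsilon/2$ replaces the two constraints of [20] that keep $q$ near $r$ and near the sample. A minimizer exists by compactness. We do not assume that it is unique, and our results hold for every choice of minimizers.

## 3 Iterated MMLS

### 3.1 The iteration

Let $\mathcal M\subset\mathbb R^n$ be a closed, connected, $C^\infty$ submanifold of dimension $d$. We write $\|\cdot\|_a$ for the $C^a$ norm on $\mathcal M$, and we assume $\varepsilon\le1$.

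**Sampling Assumptions**

1. The points $x_1,\dots,x_N\in\mathcal M$, with masses $\mu_j$, have *discrepancy at most $\eta$* with respect to a positive Lipschitz function $\rho$. This means that
$$\Big|\sum_j\mu_j\phi(x_j)-\int_{\mathcal M}\phi\rho\Big|\le\eta\,\varepsilon^d\max_{a\le d+1}\varepsilon^a\|\phi\|_a$$
for every $\phi\in C^{d+1}(\mathcal M)$ supported in a ball of radius $\varepsilon$.
2. The observed points $r_j^0$ satisfy $|r_j^0-x_j|\le\sigma$ and are otherwise arbitrary.

Given the cloud $R^k=\{r_j^k\}$, we project all its points simultaneously, using $R^k$ as the data:
$$r_i^{k+1}=P_m(r_i^k)+\tau\,\Phi(\widehat A_i^k). \tag{3.1}$$
Plain iterated MMLS is the case $\Phi=0$, and we always take $\Phi=0$ when $m=1$.

For $m\ge3$, the tensor $\widehat A_i^k=D^2g(0)(\Pi_H\cdot,\Pi_H\cdot)$ is the estimate of the second fundamental form supplied by Step 2. The optional term $\Phi(A)$ is a fixed linear combination of contractions of at most $m$ copies of $A$, with one normal index left free. Examples are $\mathbf H=\sum_aA_{aa}$ and $|\mathbf H|^2\mathbf H$. Such a term is normal, and
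$$|\Phi(A)-\Phi(A')|\le C(1+|A|+|A'|)^{m-1}|A-A'|. \tag{3.2}$$
In particular, $r_i^{k+1}-r_i^k$ is orthogonal to the plane $H_i$ chosen for $r_i^k$.

We use the notation
$$t_k=k\tau,\qquad \ell_k=\varepsilon(k+1)^{1/s},\qquad L=\log(e/\varepsilon),\qquad\gamma=\eta+\varepsilon+\sigma/\varepsilon.$$
The length $\ell_k$ is the effective bandwidth of $k$ passes.

**Proposition 3.1.** *Let the $x_j$ be independent with probability density $\rho$, let $\mu_j=1/N$, and suppose that $N\varepsilon^d\ge\log N$ and $\varepsilon$ is small. With probability at least $1-CN^{-2}$, the discrepancy is at most $C\sqrt{\log N/(N\varepsilon^d)}$.*

*Proof.* Choose $O(\varepsilon^{-d})$ coordinate cubes of side $C\varepsilon$, each with a smooth cutoff $\chi$, so that every admissible support lies in a set $\{\chi=1\}$. A test function with $\max_a\varepsilon^a\|\phi\|_a\le1$ then has a Fourier expansion $\phi=\sum_{\xi\in\mathbb Z^d}c_\xi\chi e_\xi$ with $|c_\xi|\le C(1+|\xi|)^{-d-1}$.

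By Bernstein's inequality, the sampling error for $\chi e_\xi$ is at most
$$C\varepsilon^d\Big(\sqrt{\frac u{N\varepsilon^d}}+\frac u{N\varepsilon^d}\Big)$$
outside an event of probability $4e^{-u}$. Take $u=3\log N+(d+1)\log(1+|\xi|)$, apply a union bound over cubes and frequencies, and sum the series. ∎

### 3.2 The limit flow

Near a point $p$, a submanifold is the graph of a function $f_p$ from its tangent space to its normal space, with $f_p(0)=0$ and $Df_p(0)=0$. Its second fundamental form is $A=D^2f_p(0)$. The limit flow is
$$\partial_tX=-(-\Delta)^{s/2}f_X(0)+\Phi(A),\qquad X(\cdot,0)=\mathrm{id}_{\mathcal M}, \tag{3.3}$$
where $f_X$ and $A$ belong to $\mathcal M_t=X(\mathcal M,t)$ at the point $X(x,t)$. The velocity is normal, and the flow is parabolic of order $s$ up to reparametrization. For $m=1$ it is mean curvature flow.

**Flow Assumption.** Equation (3.3) has a $C^\infty$ solution on $\mathcal M\times[0,t_{\max}]$, and each $X(\cdot,t)$ is an embedding.

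From now on, constants may depend on $d,m,\theta,\Phi,\rho$ and $t_{\max}$. They may also depend on $X$, through the reach of $\mathcal M_t$, the bi-Lipschitz constants of $X(\cdot,t)$ and finitely many derivative bounds. They do not depend on $N,\varepsilon,\eta,\sigma$ or $k$, and the ambient dimension is not otherwise used. Note that $\ell_k\le C$ and $\log(k+2)\le CL$ when $t_k\le t_{\max}$.

## 4 Theoretical analysis of the iteration

Throughout this section $\theta$ is stable and the Sampling and Flow Assumptions hold. We first study a linear model and a single projection. We then construct the comparison manifolds and show that the cloud stays well distributed. The main theorem follows by induction.

### 4.1 Linear smoothing on the moving manifold

Let $T$ be the tangent space of $\mathcal M_t$ at $X(x,t)$. Let $\varphi_{x,t}$ be the local inverse of $y\mapsto\Pi_T(X(y,t)-X(x,t))$. For a vector-valued function $w$ on $\mathcal M$, define
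$$\mathcal K_tw(x)=\int_TK(z)\,w(\varphi_{x,t}(\varepsilon z))\,dz,\qquad \mathcal L_tw(x)=-(-\Delta)^{s/2}(w\circ\varphi_{x,t})(0).$$
The operator $\mathcal L_t$ has order $s$ and smooth coefficients. Put $a_*=s+d$.

**Lemma 4.1 (Linear smoothing).** *Let $\varepsilon$ be small and let $w^{k+1}=\mathcal K_{t'+k\tau}w^k$, with all times in $[0,t_{\max}]$. If $\|w^0\|_a\le\varepsilon^{-a}$ for $a\le a_*$, then*
$$\|w^k\|_a\le C\ell_k^{-a}\quad(a\le s),\qquad \varepsilon^{a-s}\|w^k\|_a\le C\ell_k^{-s}\Big(\frac\varepsilon{\ell_k}+\varepsilon L\Big)\quad(s<a\le a_*).$$

*Proof.* To simplify notation take $t'=0$. Fix $k\ge1$ and $x_0\in\mathcal M$, and put $t_*=t_{k-1}$. We work in the chart $\varphi_{x_0,t_*}$, with a fixed cutoff $\chi$ that equals $1$ near $0$.

*Freezing the coefficients.* In this chart,
$$\mathcal K_tw(y)=\int K(z)\,w(y+\psi_{y,t}(\varepsilon z))\,dz,$$
where $\psi_{y,t}$ is a smooth family of local diffeomorphisms with $\psi_{y,t}(0)=0$ and $\psi_{0,t_*}=\mathrm{id}$. Put $K_\varepsilon=\varepsilon^{-d}K(\cdot/\varepsilon)$. A change of variables gives
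$$G^l(y):=\chi w^{l+1}(y)-K_\varepsilon*(\chi w^l)(y)=\int E_{y,t_l}(z)\,w^l(y+\varepsilon z)\,dz.$$
The kernel $E$ is supported in $|z|\le C$ and is smooth in $(y,t,z)$, uniformly in $\varepsilon$. Moreover, $E_{0,t_*}=0$.

For each multi-index $\alpha$, the moment $\int E_{y,t}(z)(\varepsilon z)^\alpha dz$ equals $\int K(z)g(\varepsilon z)\,dz$, where
$$g(z)=\chi(y)\psi_{y,t}(z)^\alpha-\chi(y+z)z^\alpha.$$
Since $g(0)=0$, (2.2) shows that this moment is $\varepsilon^sc_\alpha(y,t)$ with $c_\alpha$ uniformly smooth. Also $c_\alpha(0,t_*)=0$. Taylor's formula now gives
$$\frac{G^l(y)}{\varepsilon^s}=\sum_{|\alpha|<s}\frac{c_\alpha}{\alpha!}D^\alpha w^l(y)+\sum_{|\alpha|=s}\frac s{\alpha!}\int\!\!\int_0^1(1-u)^{s-1}z^\alpha E_{y,t_l}(z)D^\alpha w^l(y+u\varepsilon z)\,du\,dz. \tag{4.1}$$
In particular,
$$|G^l(y)|\le C\varepsilon^s(|y|+|t_l-t_*|)\,\|w^l\|_s.$$

For the last step we have $G^{k-1}(0)=0$ and
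$$|D^aG^{k-1}(0)|\le C\varepsilon^{s+1-a}\|w^{k-1}\|_s\qquad(a\ge1).$$
To see this, split $w^{k-1}$ into its Taylor polynomial of degree $s-1$ at $0$ and a remainder. Use (4.1) for the polynomial. For the remainder, differentiate the kernel $\varepsilon^{-d}E_{y,t_*}((y'-y)/\varepsilon)$ in $y$. At $y=0$, the term in which all derivatives fall on the last argument vanishes.

*Duhamel's formula.* For $0\le k'<k$,
$$\chi w^k=K_\varepsilon^{*(k-k')}*(\chi w^{k'})+\sum_{l=k'}^{k-1}K_\varepsilon^{*(k-1-l)}*G^l.$$
Differentiate at $0$, apply Lemma 2.2, and take the supremum over $x_0$. This gives
$$\|w^k\|_a\le C\ell_{k-k'}^{-a}\|w^{k'}\|_0+C\sum_{l=k'}^{k-1}\varepsilon^s\ell_{k-l}^{1-a}\|w^l\|_s. \tag{4.2}$$
For $a=0$ we may instead integrate by parts once in $y$, in the terms of (4.1) with $|\alpha|=s$. When the derivative falls on the convolution power, it is compensated by the factor $|y|+|t_l-t_*|$. Hence
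$$\|w^k\|_0\le C+C\sum_{l<k}\varepsilon^s\|w^l\|_{s-1}. \tag{4.3}$$

*Closing the estimates.* Let $N_0$ and $N_s$ be the maxima of $\|w^k\|_0$ and $\ell_k^s\|w^k\|_s$ over the indices with $\ell_k\le\ell_*$. By interpolation, $\|w^l\|_{s-1}\le C(N_0+N_s)\ell_l^{1-s}$ for these indices. Also $\sum_{l\le k}\varepsilon^s\ell_l^{1-s}\le C\ell_k$. So (4.3), and (4.2) with $k'=\lfloor k/2\rfloor$, give
$$N_0\le C+C\ell_*(N_0+N_s),\qquad N_s\le C+CN_0+C\ell_*N_s.$$
For a small constant $\ell_*$ both quantities are bounded. Interpolation then gives the claim for $a\le s$ on a time interval of fixed length. This conclusion reproduces the hypothesis for $a\le s$, up to a constant factor. Restarting on a bounded number of overlapping intervals covers $[0,t_{\max}]$.

For $a>s$, apply (4.2) with $k'=\lfloor k/2\rfloor$ and use $\sum_{l\le k}\varepsilon^s\ell_l^{1-a}\le CL\varepsilon^{s+1-a}$. ∎

### 4.2 A single projection near a smooth manifold

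Assume $\gamma\le1$. Fix $k$, write $\ell=\ell_k$, and put
$$b_a=1+\sigma\ell^{-a}\quad(1\le a\le s),\qquad b_a=\varepsilon^{s-a}b_s\quad(a>s).$$
These numbers will bound the derivatives of the comparison manifold. Since $\sigma\le\varepsilon\le\ell\le C$,
$$b_ab_{a'}\le Cb_{a+a'-1},\qquad \varepsilon b_{a+1}\le b_a,\qquad\varepsilon b_2\le\gamma. \tag{4.4}$$
By the first inequality and the chain rule, bounds of the form $|D^a\cdot|\le Cb_a$ are preserved under composition and under inversion of bi-Lipschitz maps.

Let $\Sigma$ be a closed $d$-dimensional submanifold. Write the points of a cloud as $r_j=p_j+\zeta_j$, where $p_j$ is a nearest point of $\Sigma$. Put $T_j=T_{p_j}\Sigma$ and $\bar\zeta=\max_j|\zeta_j|$.

**Local Conditions**

- **(L1)** Within distance $10\varepsilon$ of each of its points, $\Sigma$ is a graph over its tangent space, with $|D^af|\le Cb_a$ for $2\le a\le a_*$.
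- **(L2)** $\bar\zeta\le C\varepsilon^sb_s$.
- **(L3)** The cloud is *$\delta$-uniform*. This means that for each $i$ there is $\omega_i>0$ such that, with $u_j=\Pi_{T_i}(r_j-r_i)/\varepsilon$,
$$\Big|\sum_{j:\,|r_j-r_i|<6\varepsilon}\frac{\mu_j}{\omega_i}\phi(u_j)-\int_{T_i}\phi\Big|\le\delta\|\phi\|_{C^{d+1}}$$
for all $\phi$ supported in the ball of radius $5$ about $0$ in $T_i$.

Under these conditions, with $\delta+\gamma$ small,
$$\omega_j=\omega_i(1+O(\delta+\gamma))\qquad\text{whenever }|r_j-r_i|\le3\varepsilon. \tag{4.5}$$
Indeed, both numbers equal $\sum_l\mu_l\theta(|r_l-r_j|/\varepsilon)$ up to such a factor.

**Lemma 4.2 (One projection).** *Let the Local Conditions hold with $\delta+\gamma$ small, and let $f$ be the graph function at $p_i$. For every minimizer $(q_i,H_i)$ in Step 1, Step 2 has a unique solution, and*
$$\|\Pi_{H_i}-\Pi_{T_i}\|\le C\big(\varepsilon^2\|D^3f\|_\infty+\bar\zeta/\varepsilon+(\delta+\gamma)\varepsilon b_2\big)\le C\varepsilon b_2, \tag{4.6}$$
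$$P_m(r_i)=p_i+\int K(z)f(\varepsilon z)\,dz+\sum_{j:\,|r_j-r_i|<6\varepsilon}\frac{\mu_j}{\omega_i}K(u_j)\zeta_j+O\big((\delta+\gamma)\varepsilon^sb_s\big). \tag{4.7}$$
*If $m\ge3$, then also $\Phi(\widehat A_i)=\Phi(A_\Sigma(p_i))+O(\gamma b_s)$.*

*Proof.* Move $p_i$ to the origin, divide lengths by $\varepsilon$, and divide masses by $\omega_i$. Write $T=T_i$, $\beta_a=\varepsilon^{a-1}b_a$ and $\beta=\beta_2\le\gamma$. In these units $|D^af|\le C\beta_a$ and $\bar\zeta\le C\beta_s$. The points that matter have the form $r_j=u_j+n_j$, where $n_j\perp T$ and
$$n_j=f(u_j)+O(\bar\zeta)=O(\beta).$$

*Step 1.* The admissible pair $(r_i,r_i+T)$ has cost $O(\beta^2)$. For any admissible $q$, the weights of the points with $|u_j|\le1/4$ are bounded below. So a minimizer satisfies
$$\sum_{|u_j|\le1/4}\mu_j\,|\Pi_H^\perp(u_j-q)|^2\le C\beta^2.$$
By (L3), this sum controls the squared coefficients of the affine map $u\mapsto\Pi_H^\perp(u-q)$. Hence $H$ is the graph of an affine map $h:T\to T^\perp$ with coefficients $O(\beta)$.

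Consider any affine $h$ of this size, and let $q$ be the projection of $r_i$ onto its graph. Then $|q|=O(\beta)$ and $|\Pi_Tq|=O(\beta^2)$, so $|r_j-q|^2=|u_j|^2+O(\beta^2)$. It follows that
$$J(q,H)=J_0(h)+O(\beta^4),\qquad J_0(h)=\sum_j\mu_j\theta(|u_j|)\,|n_j-h(u_j)|^2.$$
The function $J_0$ is a uniformly convex quadratic. Its minimizer $h_0$ has coefficients $O(\beta)$, so it defines an admissible pair. Comparing costs gives $h-h_0=O(\beta^2)$ for the true minimizer.

Now $n_j=\frac12D^2f(0)(u_j,u_j)+O(\|D^3f\|_\infty+\bar\zeta)$. The affine fit to an even function with respect to $\theta(|u|)\,du$ has slope zero. By (L3), therefore,
$$|Dh_0|\le C(\|D^3f\|_\infty+\bar\zeta+\delta\beta).$$
This proves (4.6).

*Step 2.* Identify the direction space of $H$ with $T$ by an isometry $U$ that is $O(\beta)$-close to the identity. The new coordinates are $\tilde u_j=U\Pi_H(r_j-q)=u_j+O(\beta)$.

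By (L3), the Gram matrix of Step 2 is within $O(\delta+\beta)$ of the Gram matrix of $\theta(|u|)\,du$. It is therefore invertible, and
$$P_m(r_i)=\sum_jW_jr_j,\qquad W_j=\mu_j\big(K(u_j)+O(\delta+\beta)\big).$$
The $W_j$ vanish unless $|u_j|\le2$. They satisfy $\sum_jW_j\pi(\tilde u_j)=\pi(0)$ exactly for every polynomial $\pi$ of degree at most $m$.

Let $\psi$ be the inverse of $u\mapsto U\Pi_H(u+f(u)-q)$, and let $\Xi=\psi+f\circ\psi$ be the parametrization of $\Sigma$ over $H$. The restriction of $\Pi_H$ to $T^\perp$ has norm $O(\beta)$, and $\Pi_Hq=\Pi_H\zeta_i=O(\beta\bar\zeta)$. Using (4.4), we obtain
$$\psi(0)=O(\beta\bar\zeta),\qquad\|\psi-\mathrm{id}\|_{C^1}\le C\beta,\qquad|D^a\psi|\le C\beta\beta_a\quad(2\le a\le s).$$
The chain rule, together with $\beta_{s+1}=\beta_s$, gives $|D^s\Xi-D^sf|\le C\beta\beta_s$.

Let $\mathcal R_\Xi$ and $\mathcal R_f$ be the remainders of the Taylor expansions of degree $m$ at $0$. They differ by $O(\beta\beta_s)$, and $\|\mathcal R_f\|_{C^{d+1}}\le C\beta_s$. Since $\Pi_H\zeta_j=O(\beta\bar\zeta)$, we also have $r_j=\Xi(\tilde u_j)+\zeta_j+O(\beta\bar\zeta)$. Polynomial reproduction now yields
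$$\begin{aligned}P_m(r_i)&=\Xi(0)+\sum_jW_j\big(\mathcal R_\Xi(\tilde u_j)+\zeta_j\big)+O(\beta\beta_s)\\&=\sum_j\mu_jK(u_j)\big(\mathcal R_f(u_j)+\zeta_j\big)+O((\delta+\beta)\beta_s).\end{aligned}$$
By (L3) and (2.1), $\sum_j\mu_jK(u_j)\mathcal R_f(u_j)=\int Kf+O(\delta\beta_s)$. This proves (4.7).

For $m\ge3$, the same decomposition gives $D^2g(0)=D^2\Xi(0)+O(\beta_s)$. In the original units this says
$$\widehat A_i=A_\Sigma(p_i)+O(\varepsilon b_2^2+\varepsilon^{m-1}b_s).$$
By (3.2) and (4.4), the error in $\Phi$ is at most $C\varepsilon b_2^{m+1}+C(\varepsilon b_2)^{m-1}b_s\le C\gamma b_s$. ∎

### 4.3 The comparison manifolds

We define maps $Y^k=X(\cdot,t_k)+v^k$ and manifolds $\Sigma^k=Y^k(\mathcal M)$, starting from $v^0=0$. Decompose $r_j^k=p_j+\zeta_j$ with respect to $\Sigma^k$. Write $p_j=Y^k(y_j)$ and $\bar\zeta_k=\max_j|\zeta_j|$. Then set
$$v^{k+1}=\mathcal K_{t_k}v^k+S^k,\qquad S^k(x)=\sum_j\frac{\mu_j}{\omega_j}K\Big(\frac{p_j-Y^k(x)}\varepsilon\Big)\zeta_j, \tag{4.8}$$
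with $\omega_j$ from (L3). The term $S^k$ absorbs the current residuals into the next manifold. We do not require $v^k$ to be normal.

Let $\Gamma,\lambda\ge1$ be constants to be fixed later, and put
$$Z_k=\Gamma e^{\lambda t_k}\gamma,\qquad Z_k^*=\gamma+\lambda^{-1/s}Z_k.$$
We take $\gamma L$ so small, in terms of $\Gamma$ and $\lambda$, that $LZ_k$, $\lambda\tau$ and $1/L$ are as small as needed. **The constants in Lemmas 4.3–4.5 do not depend on $\Gamma$ or $\lambda$.**

**Induction Conditions at step $k$**

- **(I1)** $\bar\zeta_k\le\tau Z_k+\dfrac\sigma{L(k+1)}$ if $k\ge1$, and $\bar\zeta_0\le\sigma$.
- **(I2)** $R^k$ is $\delta_k$-uniform with respect to $\Sigma^k$, with $\delta_k\le Z_k$.

Condition (I1) implies $\bar\zeta_k\le C\tau(Z_k+\sigma\ell_k^{-s})$, and hence (L2).

**Lemma 4.3 (Regularity).** *If the Induction Conditions hold at all steps $l<k$, then*
$$\begin{aligned}\|v^k\|_a&\le C\sigma\ell_k^{-a}+CZ_k\min(\ell_k,\lambda^{-1/s})^{s-a}&&(a<s),\\ \|v^k\|_s&\le C\sigma\ell_k^{-s}+CLZ_k,\\ \varepsilon^{a-s}\|v^k\|_a&\le C\sigma\ell_k^{-s}+CZ_k&&(s<a\le a_*).\end{aligned}\tag{4.9}$$
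*In particular, $\|v^k\|_1\le CZ_k^*$, the map $Y^k$ is a uniformly bi-Lipschitz embedding, and $\Sigma^k$ satisfies (L1). For all $p,p'\in\Sigma^k$,*
$$|\Pi^\perp_{T_p\Sigma^k}(p'-p)|\le Cb_2|p'-p|^2. \tag{4.10}$$

*Proof.* By induction we may assume the conclusions for $l<k$. They imply that $\varepsilon^{a-1}\|v^l\|_a$ is small for $1\le a\le a_*$. By (L3) and (4.5), the coefficients $\mu_j/\omega_j$ contributing to $S^l(x)$ have bounded sum. Hence
$$\|S^l\|_a\le C\varepsilon^{-a}\bar\zeta_l.$$
Only smallness was used here, so the constants do not accumulate in the induction.

Apply Lemma 4.1 to each term of
$$v^k=\sum_{l<k}\mathcal K_{t_{k-1}}\cdots\mathcal K_{t_{l+1}}S^l.$$
The terms of (I1) that contain $\sigma$ produce the first terms in (4.9), because
$$\sum_{l<k}\frac{(k-l)^{-a/s}}{l+1}\le CL(k+1)^{-a/s}\qquad(a\le s).$$
For the terms $\tau Z_l$, the sum $\sum_{l<k}\tau Z_l\ell_{k-1-l}^{-a}$ is at most $CZ_k\int_0^{t_k}e^{-\lambda t}t^{-a/s}dt$ when $a<s$. It is at most $CLZ_k$ when $a=s$. For $a>s$ there is no logarithmic loss, since
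$$\sum_{l\le k}\tau\ell_l^{-s}(\varepsilon/\ell_l+\varepsilon L)\le C(1+\varepsilon L^2)\le C.$$

This proves (4.9). Thus $\|v^k\|_1$ is small and $\|Y^k\|_a\le Cb_a$ for $1\le a\le a_*$. The remaining claims follow from (4.4) and Taylor's formula. ∎

**Lemma 4.4 (One pass).** *Suppose that the Induction Conditions hold at all steps $l\le k$, and that $t_{k+1}\le t_{\max}$. Then $R^{k+1}$ is well defined, and*
$$\bar\zeta_{k+1}\le C\tau e_k,\qquad e_k=(\delta_k+Z_k^*)b_s+L^{-2}\sigma\ell_k^{-s}. \tag{4.11}$$
*The velocity $V_i=(r_i^{k+1}-r_i^k)/\tau$ satisfies*
$$V_i=\Pi_{T_i}^\perp(\partial_tX+\mathcal L_{t_k}v^k)(y_i)+O(Z_k+\sigma\ell_k^{-s}). \tag{4.12}$$

*Proof.* Lemma 4.2 applies. Drop the index $k$, and write $T=T_i$ and $\varphi=\varphi_{y_i,t_k}$. We first compare the integral in (4.7) with $\mathcal KY$.

Put $\psi=\Pi_T(Y\circ\varphi-p_i)$, so that $Y\circ\varphi=p_i+\psi+f\circ\psi$. Then
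$$\Pi_T^\perp(\mathcal KY-Y)(y_i)=\int K(z)f(\psi(\varepsilon z))\,dz.$$
The tangent space of $\mathcal M_{t_k}$ at $X(y_i,t_k)$ makes an angle $O(\|v\|_1)$ with $T$. So there is an isometry $U$ between them with
$$\psi(0)=0,\qquad|D\psi-U|\le C\|v\|_1,\qquad|D^a\psi|\le C\|v\|_a\quad(2\le a\le s).$$
Expand $D^s(f\circ\psi-f\circ U)$ on the ball of radius $\varepsilon$ by the chain rule. There are three kinds of terms.

- The terms containing $D^sf$ contribute at most $C\|v\|_1(b_s+\varepsilon b_{s+1})\le CZ^*b_s$.
- The term containing $Df$ contributes at most $C\varepsilon b_2\|v\|_s\le C\gamma b_s$.
- Each remaining term is at most $C\|v\|_ab_{s+1-a}$ for some $2\le a\le s-1$. By (4.9) and $\sigma/\ell\le\gamma$, this is at most $CZ^*b_s+C\sigma\ell^{1-s}$.

If $\ell\le L^{-2}$, then $\sigma\ell^{1-s}\le L^{-2}\sigma\ell^{-s}$. Otherwise $\sigma\ell^{1-s}\le\gamma\varepsilon L^{2s}\le C\gamma$. All the terms are therefore $O(e_k)$. Since $K$ is radial, (2.2) gives
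$$\int K(z)f(\varepsilon z)\,dz=\Pi_T^\perp(\mathcal KY-Y)(y_i)+O(\tau e_k).$$

By (4.5), the sum in (4.7) is $\Pi_T^\perp S^k(y_i)+O(\tau e_k)$. For $m\ge3$, (3.2) gives
$$|\Phi(A_\Sigma)-\Phi(A_{\mathcal M_{t_k}})|\le C\|v\|_2b_2^{m-1}\le C\|v\|_2b_{s-1},$$
which is a term of the third kind. Finally, (2.2), (3.3) and (4.8) imply
$$Y^{k+1}-Y^k=(\mathcal KY^k-Y^k)+\tau\Phi(A_{\mathcal M_{t_k}})+S^k+O(\tau\varepsilon).$$
Combining these facts with Lemma 4.2, we obtain
$$r_i^{k+1}=p_i+\Pi_T^\perp w+O(\tau e_k),\qquad w=(Y^{k+1}-Y^k)(y_i). \tag{4.13}$$

The point $p_i+w$ lies on $\Sigma^{k+1}$, and $|w|\le C\tau b_s\le C\gamma\varepsilon$. Within distance $\varepsilon$ of this point, $\Sigma^{k+1}$ is a graph over $T$ of slope at most
$$C(\varepsilon+\|v^k\|_1+\|v^{k+1}\|_1)\le CZ_k^*.$$
Here Lemma 4.3 was applied at both $k$ and $k+1$. So $p_i+\Pi_T^\perp w$ lies within $CZ_k^*\tau b_s$ of $\Sigma^{k+1}$. This proves (4.11).

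For (4.12), subtract $r_i^k=p_i+\zeta_i$ from (4.13). By (2.2),
$$w=\tau(\partial_tX+\mathcal L_{t_k}v^k)(y_i)+O\big(\tau^2+\varepsilon^{s+1}\|v^k\|_{s+1}+\bar\zeta_k\big).$$
Now use (I1) and the last line of (4.9). ∎

### 4.4 The cloud stays well distributed

The next lemma shows that each small part of the cloud stays close to a linear image of its initial configuration.

**Lemma 4.5 (Uniformity).** *Suppose that the Induction Conditions hold at all steps $l<k$, and that (I1) holds at step $k$. Then $R^k$ is $CZ_k^*$-uniform.*

*Proof.* We follow the squared distances $D_{jj'}^l=|r_j^l-r_{j'}^l|^2/\varepsilon^2$. With $b_2$ and $b_s$ evaluated at step $l$, put $\nu_l=\sigma\ell_l^{-s}b_2$. Then
$$b_2b_s\le C(1+\nu_l),\qquad\sum_{l\le k}\tau\nu_l\le C(\sigma L+\sigma^2/\varepsilon^2)\le C\gamma. \tag{4.14}$$
Write $w=r_{j'}^l-r_j^l$. Each velocity is orthogonal to its own plane, so
$$\varepsilon^2(D_{jj'}^{l+1}-D_{jj'}^l)=2\tau\langle\Pi_{H_{j'}}^\perp w,V_{j'}\rangle-2\tau\langle\Pi_{H_j}^\perp w,V_j\rangle+\tau^2|V_j-V_{j'}|^2. \tag{4.15}$$

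*A coarse bound.* By (4.6) and (4.10), both projections of $w$ in (4.15) have length at most $Cb_2(|w|^2+\varepsilon^2)$. Also $|V_j|\le Cb_s$ and $\tau b_s\le C\varepsilon^2b_2$. Hence
$$|D_{jj'}^{l+1}-D_{jj'}^l|\le C\tau(1+\nu_l)(1+D_{jj'}^l).$$
By (4.14), for all pairs and all $l\le k$,
$$C^{-1}(1+D_{jj'}^0)\le1+D_{jj'}^l\le C(1+D_{jj'}^0). \tag{4.16}$$

Fix $i$ and a large constant $R_0$, and let $I=\{j:|x_j-x_i|\le R_0\varepsilon\}$. By (4.16), every point that comes within $6\varepsilon$ of the $i$-th point by step $k$ has its index in $I$. Conversely, the points with indices in $I$ stay within $C\varepsilon$ of it.

For $j\in I$ put $z_j=\Pi_{T_{x_i}\mathcal M}(x_j-x_i)/\varepsilon$. The Sampling Assumptions and a partition of unity give $\sum_{j\in I}\mu_j\le C\varepsilon^d$. For $\phi$ supported in $|z|\le R_0-1$ they also give
$$\Big|\sum_{j\in I}\frac{\mu_j\phi(z_j)}{\rho(x_i)\varepsilon^d}-\int\phi\Big|\le C\gamma\|\phi\|_{C^{d+1}}. \tag{4.17}$$

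*A finer bound.* Let $l<k$ and $j,j'\in I$. Put
$$\kappa=Z_l+\sigma\ell_l^{-2},\qquad\Lambda=Z_l+\sigma\ell_l^{-s}.$$
Since $y_j$ is within $C\varepsilon$ of $y_i$, (4.12) and the last line of (4.9) give
$$|V_j-V_i|\le C(\Lambda+\varepsilon\|v^l\|_{s+1}+\gamma b_s)\le C\Lambda.$$
This is where the absence of a logarithm in that line matters.

By (4.9), the graph functions of $\Sigma^l$ satisfy $\varepsilon|D^3f|\le C\varepsilon(\|Y^l\|_3+b_2^2)\le C\kappa$. Also $\bar\zeta_l\le C\varepsilon^2\kappa$. So (4.6) gives $\|\Pi_{H_j}-\Pi_{T_j}\|\le C\varepsilon\kappa$.

Let $A$ be the second fundamental form of $\Sigma^l$ at $p_i$, composed with $\Pi_{T_i}$. Expanding the graph function over $T_i$ about the point $\Pi_{T_i}(p_j-p_i)$, we find that $w$ is the sum of a vector in $T_j$ and $\frac12A(w,w)+O(\varepsilon^2\kappa)$. Therefore
$$\Pi_{H_j}^\perp w=\tfrac12A(w,w)+O(\varepsilon^2\kappa),\qquad\Pi_{H_{j'}}^\perp w=-\tfrac12A(w,w)+O(\varepsilon^2\kappa).$$
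Substitute these into (4.15), and use $\kappa b_s+b_2\Lambda\le C(Z_l+\nu_l)$. We get
$$D_{jj'}^{l+1}-D_{jj'}^l=\tau F^l(w/\varepsilon)+O(\tau(Z_l+\nu_l)),\qquad F^l(u)=-2\langle A(u,u),V_i\rangle. \tag{4.18}$$
The quadratic form $F^l$ is the same for all $j,j'\in I$. Its norm is at most $C(1+\nu_l)$, with $C$ independent of $R_0$.

*Following the linear part.* We construct quadratic forms $Q^l$, uniformly comparable to $|z|^2$, for which
$$E_l=\max_{j,j'\in I}|D_{jj'}^l-Q^l(z_j-z_{j'})|$$
is small. Start with $Q^0(z)=|z|^2$, so that $E_0\le C\gamma$. By (4.17), we can fix $j_1,\dots,j_d\in I$ such that $z_{j_1},\dots,z_{j_d}$ is close to an orthonormal basis.

Suppose that $Q^l$ has been constructed and $E_l$ is small. Put $u_j=\Pi_{T_i}(r_j^l-r_i^l)/\varepsilon$. The normal components omitted here are $O(\gamma)$, so polarization gives
$$\langle u_j,u_{j'}\rangle=Q^l(z_j,z_{j'})+O(E_l+\gamma).$$
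Define a linear map $G^l$ by $G^lz_{j_a}=u_{j_a}$ for $a=1,\dots,d$. Then $|G^lz|^2=Q^l(z)+O((E_l+\gamma)|z|^2)$. In particular, the $u_{j_a}$ form a well-conditioned basis of $T_i$. Taking inner products with this basis gives
$$u_j=G^lz_j+O(E_l+\gamma)\qquad(j\in I). \tag{4.19}$$

For $l<k$, set $Q^{l+1}=Q^l+\tau F^l\circ G^l$. Since $|G^lz|^2\le2Q^l(z)$, we have
$$|Q^{l+1}-Q^l|\le C\tau(1+\nu_l)Q^l.$$
So the forms stay comparable to $|z|^2$, with constants independent of $R_0$. By (4.18) and (4.19),
$$E_{l+1}\le E_l+C\tau(1+\nu_l)(E_l+\gamma)+C\tau(Z_l+\nu_l).$$
Gronwall's inequality and (4.14) give $E_l\le C(\gamma+Z_l/\lambda)\le CZ_l^*$. Thus $E_l$ stays small, and the construction continues up to $l=k$.

Finally, let $\phi$ be a test function in (L3). For $R_0$ large, $\phi\circ G^k$ is supported in $|z|\le R_0-1$. Equations (4.17) and (4.19) give (L3), with $\omega_i=\rho(x_i)\varepsilon^d/|\det G^k|$ and $\delta\le CZ_k^*$. ∎

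### 4.5 Convergence of iterated MMLS

**Theorem 4.6 (Iterated MMLS follows the flow).** *Let $m$ be odd, let $\theta$ be stable in degree $m$, and let the Sampling and Flow Assumptions hold. There are $c,C>0$ with the following property. Suppose that*
$$\gamma L=(\eta+\varepsilon+\sigma/\varepsilon)\log(e/\varepsilon)\le c.$$
*Then, for every choice of minimizers in Step 1, the iteration (3.1) is well defined while $t_k\le t_{\max}$. For all such $k$ and all $i$:*

1. $\operatorname{dist}(r_i^k,\mathcal M_{t_k})\le C(\sigma+\gamma t_k)$.
2. $|r_i^k-X(x_i,t_k)|\le CL(\sigma+\gamma t_k)$.
3. *There is a smooth embedding $Y^k$ of $\mathcal M$, independent of $i$, such that*
$$\operatorname{dist}(r_i^k,Y^k(\mathcal M))\le C\Big(\frac\sigma{k+1}+\gamma\varepsilon^{m+1}\Big),$$
$$\|Y^k-X(\cdot,t_k)\|_a\le C\big(\sigma\ell_k^{-a}+\gamma\ell_k^{m+1-a}\big)\qquad(0\le a\le m).$$
*The last bound also holds for $a=m+1$, with $\gamma L$ in place of $\gamma$.*

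*Proof.* Condition (I1) holds at step $0$. Assume (I1) through step $k$ and (I2) before step $k$. Lemma 4.5 gives $\delta_k\le C_1Z_k^*$. If $C_1Z_k^*\le Z_k$, then (I2) holds at step $k$. For $t_{k+1}\le t_{\max}$, Lemma 4.4 then gives
$$\bar\zeta_{k+1}\le C_2\tau Z_k^*+C_2(Z_k^*+L^{-2})\frac\sigma{k+1}.$$

The constants $C_1$ and $C_2$ do not depend on $\Gamma$ or $\lambda$, and $Z_k^*\le(\Gamma^{-1}+\lambda^{-1/s})Z_k$. Fix $\Gamma$ and $\lambda$ so that $\max(C_1,C_2)Z_k^*\le Z_k$. Then choose $c$ so small that all the earlier smallness requirements hold and $C_2(Z_k^*+L^{-2})\le1/(2L)$. This gives (I1) at step $k+1$ and closes the induction.

Now $Z_k\le C\gamma$. Part 3 follows from (I1) and (4.9). Part 1 follows from part 3 with $a=0$ when $k\ge1$, and is immediate when $k=0$.

For part 2, equations (4.9) and (4.12) give
$$V_i=\partial_tX(y_i,t_k)+O(\gamma L+\sigma\ell_k^{-s}).$$
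Also $|r_i^k-X(y_i,t_k)|\le C\gamma$, and $\partial_tX$ is a Lipschitz function of the position on $\mathcal M_t$. So $h_k=|r_i^k-X(x_i,t_k)|$ satisfies
$$h_{k+1}\le(1+C\tau)h_k+C\tau(\gamma L+\sigma\ell_k^{-s}),\qquad h_0\le\sigma.$$
Summing this recursion proves part 2. ∎

**Corollary 4.7 (Random samples).** *Keep the assumptions on $m$, $\theta$ and the flow. Let the $x_j$ be independent with a positive Lipschitz density, and give them equal masses. Suppose that, as $N\to\infty$,*
$$\varepsilon\to0,\qquad\frac{N\varepsilon^d}{\log^3N}\to\infty,\qquad\frac{\sigma\log N}\varepsilon\to0.$$
*Then almost surely $\max_i\max_{t_k\le t_{\max}}|r_i^k-X(x_i,t_k)|\to0$, uniformly over all noise of size at most $\sigma$.*

*Proof.* We have $L\le C\log N$. Proposition 3.1 and the Borel–Cantelli lemma give $\gamma L\to0$ almost surely. Apply part 2 of the theorem. ∎

**Remark 4.8.** When $N\varepsilon^d$ is a small multiple of $\log N$, a random sample typically has isolated points [18], and Step 2 has no unique solution at them. The requirement on the number of neighbors in Corollary 4.7 can therefore be improved by at most a factor of order $\log^2N$.

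## 5 Examples

All the statements below are consequences of Theorem 4.6 and carry its assumptions.

### Denoising by repeated passes

Take $\Phi=0$. Since $\|X(\cdot,t)-\mathrm{id}\|_a\le Ct$, the theorem gives
$$\operatorname{dist}(r_i^k,\mathcal M)\le C(\sigma+k\varepsilon^{m+1}),\qquad\|Y^k-\mathrm{id}\|_a\le C(\sigma\ell_k^{-a}+\ell_k^{m+1-a})\quad(a\le m+1).$$
The one-pass error thus accumulates at most linearly, and the noise is amplified by at most a constant factor.

Suppose that $\sigma\ge\varepsilon^{m+1}$, and stop after about $\sigma/\varepsilon^{m+1}$ passes. The cloud then lies within $O(\varepsilon^{m+1})$ of a manifold with bounded $C^{m+1}$ norm. That manifold is within $O(\sigma^{1-a/(m+1)})$ of $\mathcal M$ in $C^a$.

### Spheres

Let $\Phi=0$, and let $\mathcal M$ be a round sphere of radius $R(0)$. The graph function of a sphere of radius $R$ is $R-\sqrt{R^2-|z|^2}$, in the inward direction. All its coefficients in positive powers of $|z|^2$ are positive. So (3.3) gives
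$$R(t)^{m+1}=R(0)^{m+1}+(-1)^{(m+1)/2}(m+1)\,c_{d,m}\,t,\qquad c_{d,m}>0,$$
with $c_{d,1}=d$ and $c_{d,3}=d(d+2)$. Iterated MMLS shrinks spheres when $m\equiv1\pmod4$ and inflates them when $m\equiv3\pmod4$.

### Willmore flow and surface diffusion

Let $m=3$, and sum over repeated indices. In graph coordinates, the component of the mean curvature vector in the normal space at the origin is
$$\Delta f-\langle\partial_af,\partial_bf\rangle A_{ab}-\langle\partial_af,\mathbf H\rangle\,\partial_af+O(|z|^3),$$
where $A$ and $\mathbf H$ are evaluated at the origin. Apply the Laplacian at $0$, and use $(\Delta_{\mathcal M}\mathbf H)^\perp=\Delta^\perp\mathbf H-\langle A_{ab},\mathbf H\rangle A_{ab}$. This gives
$$\Delta^2f(0)=\Delta^\perp\mathbf H+\langle A_{ab},\mathbf H\rangle A_{ab}+2\langle A_{ac},A_{bc}\rangle A_{ab}.$$
The limit velocity of plain cubic MMLS is the negative of this vector. For a plane curve of curvature $\kappa$ it is $-(\kappa''+3\kappa^3)$ in the normal direction, where primes denote arclength derivatives.

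Two choices of $\Phi$ give familiar flows.

- The choice $\Phi(A)=\langle A_{ab},\mathbf H\rangle A_{ab}+2\langle A_{ac},A_{bc}\rangle A_{ab}$ gives surface diffusion,
$$\partial_tX=-\Delta^\perp\mathbf H.$$
- The choice $\Phi(A)=2\langle A_{ac},A_{bc}\rangle A_{ab}+\frac12|\mathbf H|^2\mathbf H$ gives Willmore flow, the gradient flow of $\frac12\int|\mathbf H|^2$:
$$\partial_tX=-\Delta^\perp\mathbf H-\langle A_{ab},\mathbf H\rangle A_{ab}+\tfrac12|\mathbf H|^2\mathbf H.$$

Every weight is stable in degree $3$, so we obtain the following.

**Corollary 5.1.** *With these choices and any weight, Theorem 4.6 and Corollary 4.7 apply to surface diffusion and to Willmore flow. They do so in every dimension and codimension, on any compact time interval on which the flow has a smooth embedded solution.*

## Appendix A – Stable weights

We prove Proposition 2.1. Write $\operatorname{sinc}t=(\sin t)/t$, and recall that $\operatorname{sinc}t\ge-1/4$. A symmetric unimodal distribution on $\mathbb R$ is a mixture of centered uniform distributions. Its Fourier transform is therefore a mixture of dilates of $\operatorname{sinc}$. This applies to one coordinate of a uniform point in a ball, and, when $d\ge3$, on a sphere in $\mathbb R^d$.

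**Degree 1.** Here $K=\theta$ is a probability density, so $|\widehat K(\xi)|<1$ for $\xi\ne0$.

**Degree 3, upper bound.** Let $z$ have density $\theta$. Put $S=|z|^2$ and $U=1-\cos\langle\xi,z\rangle$, with $\xi\ne0$. Then
$$Q=\frac{\mathbb ES^2-S\,\mathbb ES}{\operatorname{Var}S},\qquad 1-\widehat K(\xi)=\frac{\mathbb EU\,\mathbb ES^2-\mathbb E(US)\,\mathbb ES}{\operatorname{Var}S}.$$
Since $\theta$ is non-increasing, $z$ is uniform in a ball of random radius $r$. Hence
$$\mathbb ES=\frac d{d+2}\mathbb Er^2,\qquad\mathbb ES^2=\frac d{d+4}\mathbb Er^4.$$

Write $\mathbb E(U\mid r)=r^2v(r)$. The function $v$ is a positive mixture of dilates of $(t-\sin t)/t^3$. The latter is strictly decreasing, because $3\sin t<t(2+\cos t)$ for $t>0$. Integration by parts in the radius gives
$$\mathbb E(US\mid r)=r^4v(r)-2r^{-d}\int_0^rt^{d+3}v(t)\,dt<\frac{d+2}{d+4}\,r^4v(r).$$
By Chebyshev's association inequality,
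$$\mathbb E(US)\,\mathbb ES<\frac d{d+4}\mathbb E(r^4v)\,\mathbb Er^2\le\frac d{d+4}\mathbb E(r^2v)\,\mathbb Er^4=\mathbb EU\,\mathbb ES^2.$$
Thus $\widehat K(\xi)<1$.

**Degree 3, lower bound for $d\le2$.** The moment formulas above give $(\mathbb ES)^2/\mathbb ES^2\le d(d+4)/(d+2)^2$. Hence
$$\int|K|\le(\mathbb EQ^2)^{1/2}=\Big(\frac{\mathbb ES^2}{\operatorname{Var}S}\Big)^{1/2}\le\frac{d+2}2\le2.$$
So $\int K_+\le3/2$ and $\int K_-\le1/2$. The function $K_+$ is radially non-increasing. Therefore $\widehat K\ge-\frac14\cdot\frac32-\frac12>-1$.

**Degree 3, lower bound for $d\ge3$.** Let $\Omega(S)$ be the mean of $\cos\langle\xi,z\rangle$ over the sphere $|z|^2=S$. Let $S'$ be an independent copy of $S$. Then
$$\widehat K(\xi)=\frac1{\mathbb E(S-S')^2}\,\mathbb E\Big[(S-S')^2\,\frac{S'\Omega(S)-S\Omega(S')}{S'-S}\Big].$$
By Cauchy's mean value theorem, applied to $\Omega(S)/S$ and $1/S$, the inner quotient equals $\Omega(u)-u\Omega'(u)$ for some $u>0$. This number is an average of values of $\frac32\operatorname{sinc}t-\frac12\cos t$, each of which is at least $-7/8$. So $\widehat K>-1$.

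**Truncated Gaussians.** Stability is unchanged by dilation, so consider the weights $e^{-|z|^2/2}\theta_0(|z|/R)$. As $R\to\infty$, their kernels $K_R$ converge to the Gaussian kernel $K_\infty$ in $L^1$ with every polynomial weight. Hence $\widehat K_R\to\widehat K_\infty$ uniformly, together with each derivative.

We have
$$\widehat K_\infty(\xi)=e^{-|\xi|^2/2}\sum_{j<s/2}\frac{(|\xi|^2/2)^j}{j!}.$$
Indeed, the inverse transform of the right-hand side is a Gaussian times a polynomial of degree $s-2$, and it satisfies (2.1). This function decreases strictly from $1$ to $0$ as $|\xi|$ grows.

Near the origin, $1-\widehat K_R=c_R|\xi|^s+O(|\xi|^{s+2})$ uniformly in large $R$, with $c_R\to c_\infty>0$. This gives stability in a fixed ball about the origin. Uniform convergence gives it outside that ball. ∎

We do not know whether every weight is stable in the degrees $m\ge5$.
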